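# Adaptive FDR control under unknown correlation: a confidence bound for the null correlation and the $\sqrt{\log m}$ threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive procedures for controlling the False Discovery Rate (FDR) gain power by estimating the number of true null hypotheses, and their guarantees usually rest on independence. We ask whether the data can vouch for that assumption when all we observe is one vector of $m$ jointly normal $z$-scores, with arbitrary means and an arbitrary unknown correlation matrix. The overall correlation cannot be bounded from such data. We prove three results. (i) The correlation *among the true nulls* can be bounded: the Hermite moments of the $z$-scores give a finite-sample confidence bound for it. (ii) This yields a procedure that controls the FDR for every mean vector and every correlation matrix. Under weak dependence it is asymptotically as powerful as the adaptive procedures designed for independence, for effects up to $\sqrt{\log m}$ divided by a power of $\log\log m$. (iii) This range is sharp up to the $\log\log m$ factor. If effects of size $c\sqrt{\log m}$ are allowed, for any $c>0$, then no valid confidence bound is consistent and no valid threshold procedure has this power.

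*Key words:* False Discovery Rate, adaptive procedures, correlated $z$-scores, Hermite moments.

## 1. Introduction

In a high-throughput experiment, such as a comparison of gene expression between two groups of subjects, thousands of correlated variables are tested at once. An excess of large test statistics then has two possible explanations. Many null hypotheses may be false, or the true nulls may have moved together. Our subject is the extent to which a single data set can tell these apart.

We observe
$$Z=(Z_1,\dots,Z_m)\sim N(\mu,\Sigma),\qquad \Sigma_{ii}=1,\tag{1.1}$$
where the effects $\mu_i$ and the possibly singular matrix $\Sigma$ are fixed and unknown. The hypothesis $\mu_i=0$ is tested with $p_i=2\Phi(-|Z_i|)$. Let $I_0$ be the set of true nulls and $m_0$ its size. If a procedure rejects $R$ hypotheses, $V$ of them true, then $\mathit{FDR}=E(V/R^+)$, where $R^+=\max(R,1)$. A *threshold procedure* rejects exactly the $p$-values at or below a data-dependent cutoff.

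The procedure of Benjamini and Hochberg (1995), BH for short, takes $R=\max\{i:p_{(i)}\le iq/m\}$. An oracle would replace $m$ by $m_0$, and adaptive procedures replace it by an estimate [Storey, Taylor and Siegmund (2004); Benjamini, Krieger and Yekutieli (2006)]. Zeisel, Zuk and Domany (2011), referred to as ZZD, proved control under independence for two such procedures, IBHsum and IBHlog, based on $2\sum p_i$ and $-\sum\log(1-p_i)$. Their intended application was to correlated data, which they could study only by simulating model (1.1). They found that adaptive procedures can then exceed $q$, and that the mean of $V/R^+$ says little about a particular realization.

Work on dependence falls into two classes.

1. *Procedures that pay for the worst case.* Benjamini and Yekutieli (2001) divide $q$ by about $\log m$. The adaptive procedures for dependent tests of Blanchard and Roquain (2009) also run at reduced levels. Some correction is needed, since BH itself can fail in model (1.1) [Dobriban (2026)], by a factor that is unbounded as $q\to0$ [Lei (2026)]. Wei (2026) showed that running BH at a level of order $q/\log(1/q)$ suffices for all $\Sigma$. These corrections are paid even when the statistics happen to be independent.

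2. *Procedures that use information on the dependence.* One may assume positive dependence [Goeman (2026)], know $\Sigma$ [Fan, Han and Gu (2012); Fithian and Lei (2022)], or check a dependence condition on reference scores [Oh (2026)]. Closest to our work is the description of correlated null histograms by Hermite expansions [Efron (2007, 2010); Schwartzman (2010)]. Sun and Stephens (2018) observed that correlation inflates the shoulders of a histogram rather than its tails, and fitted a model in which nulls and nonnulls share one noise distribution. Sun (2026) uses that fit to estimate $V/R^+$. These estimates come without a guarantee over all $(\mu,\Sigma)$.

We show that neither the payment nor the outside information is needed, up to a threshold in the size of the effects. Section 2 gives a confidence bound for the correlation among the true nulls. It requires no sparsity, no factor structure and no independence between effects and noise. Section 3 turns it into an adaptive procedure with proven control. Section 4 shows that at effect size $\sqrt{\log m}$ the nonnull statistics can conceal the null correlation exactly. The two long proofs are in Supplements A and B. The results concern what is possible in principle: the rates are logarithmic, necessarily so, and we have not calibrated the procedure for practical use.

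## 2. Preliminaries and theorem on the null correlation

We write $\langle f\rangle=m^{-1}\sum_i f_i$. The standard normal density is $\phi$, and $\Phi(J)$ is the normal probability of an interval $J$. The Hermite polynomials are defined by $e^{sx-s^2/2}=\sum_k \mathrm{He}_k(x)s^k/k!$.

**Definition 2.1.** The root mean square correlation $\rho$ and the *null correlation* $\rho_0$ are given by
$$\rho^2=\frac1{m^2}\sum_{i,j}\Sigma_{ij}^2,\qquad \rho_0^2=\frac1{m^2}\sum_{i,j\in I_0}\Sigma_{ij}^2 .$$

**Definition 2.2.** For an even integer $n\ge2$, let
$$Q_k=\langle \mathrm{He}_k(Z)\rangle,\qquad \hat K=\max\Big(1,\ \max_{1\le k\le n}|Q_k|^{1/k}\Big).$$

Since $EQ_k=\langle\mu^k\rangle$, under independence $\hat K$ estimates the size of the effects. Correlated nulls push it up to nearly $\sqrt n$, and the next theorem says that no arrangement of the nonnull statistics can prevent this.

**Theorem 2.3.** *There is an absolute constant $C_0\ge1$ such that the following hold for all $m,\mu,\Sigma$, all even $n\ge 2$ and all $K>0$.*

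(a) *If $\rho_0>0$, then*
$$\Pr(\hat K\le K)\le \frac{C_0K\log^5n}{\rho_0^2\sqrt n}.$$
*Hence $\hat\rho_0=\{C_0\hat K\log^5 n/(\alpha\sqrt n)\}^{1/2}$ is an upper confidence bound for $\rho_0$ at level $1-\alpha$.*

(b) *If $\Pr(\hat K\le K)\ge\alpha>0$, then $\Pr(\hat K>8K\log n/\alpha)\le1/n$.*

The proof is in Supplement A. A variance computation would not give (a), because $Q_k$ can have a huge variance and still be small with high probability. Our first use of the theorem is to certify the histogram of the nulls.

**Corollary 2.4.** *For $0<\eta<1$ put*
$$K_\eta=\frac{\eta^9\sqrt n}{256\,C_0\log^5n},\qquad d_0=\frac1m\sup_J\big|\#\{i\in I_0:Z_i\in J\}-m_0\Phi(J)\big|,$$
*where $J$ ranges over intervals. Then $\Pr(\hat K\le K_\eta,\ d_0>\eta)\le\eta$ for all $m,\mu,\Sigma$.*

*Proof.* If $\rho_0>\eta^4/16$, Theorem 2.3(a) gives $\Pr(\hat K\le K_\eta)\le\eta$. Suppose that $\rho_0\le\eta^4/16$. The maximal correlation of $Z_i$ and $Z_j$ is $|\Sigma_{ij}|$, so $m^{-1}\#\{i\in I_0:Z_i\le x\}$ has variance at most $\rho_0/4$. Let $N=\lceil4/\eta\rceil$. If this proportion is within $\eta/4$ of its mean at the $N-1$ points $\Phi^{-1}(j/N)$, then $d_0\le\eta$ by monotonicity. Chebyshev's inequality gives $\Pr(d_0>\eta)\le16\rho_0/\eta^3\le\eta$. ∎

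Weakly dependent data pass this check.

**Claim 2.5.** *If $K\ge2$ and $\langle\mu^{2n}\rangle\le(K/2)^{2n}$, then $\Pr(\hat K>K)\le8\rho n^n$.*

*Proof.* With $X=Z-\mu$ we have $Q_k=\sum_j\binom kj\langle\mu^{k-j}\mathrm{He}_j(X)\rangle$. For $1\le k\le n$ the term $j=0$ is at most $K^k/2$ in absolute value. For $j\ge1$, the identity $E\,\mathrm{He}_j(X_i)\mathrm{He}_j(X_l)=j!\,\Sigma_{il}^j$ and the Cauchy–Schwarz inequality give
$$E\langle\mu^{k-j}\mathrm{He}_j(X)\rangle^2\le j!\,\langle\mu^{2(k-j)}\rangle\rho\le n^j(K/2)^{2(k-j)}\rho .$$
So the standard deviation of $Q_k$ is at most $\sqrt\rho\,(K/2+\sqrt n)^k$, and $\Pr(|Q_k|>K^k)\le4\rho n^k$. Now sum over $k\le n$. ∎

For example, suppose that the effects are bounded and $\rho\le m^{-b}$ for some $b>0$. With $n\sim\log m/(\log\log m)^2$ we get $\hat\rho_0=(\log m)^{-1/4+o(1)}$ with probability tending to one.

## 3. The proposed procedure

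The procedure needs a fallback for data that fail the check. For $0<x<1$, let $B_x$ be any threshold procedure with $\mathit{FDR}\le x$ throughout model (1.1), such as that of Benjamini and Yekutieli (2001), or BH with the correction of Wei (2026).

**Definition 3.1.** Fix $0<q<1$, an even $n\ge2$ and $0<\eta<q/3$. Let $q'=q-3\eta$ and $K'_\eta=8K_\eta\log n/\eta$.

1. Compute $\hat K$ and
$$\hat m_0=\inf_J\frac{\#\{i:Z_i\in J\}+\eta m}{\Phi(J)},$$
where $J$ ranges over intervals of positive length.
2. Put $\gamma_i=(iq'-\eta m)/\hat m_0$. The *adaptive list* consists of the $\max\{i:p_{(i)}\le\gamma_i\}$ smallest $p$-values, and is empty if there is no such $i$.
3. If $\hat K\le K_\eta$, reject the longer of the adaptive list and the list of $B_\eta$. If $K_\eta<\hat K\le K_\eta'$, use $B_\eta$. If $\hat K>K'_\eta$, use $B_{q'}$.

The middle range lets both the adaptive list and the fallback run at nearly the full level. By Theorem 2.3(b), no single $(\mu,\Sigma)$ gives appreciable probability to both outer ranges.

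### 3.1. Control

**Theorem 3.2.** *For all $m$, $\mu$ and $\Sigma$:*

(a) *The procedure has $\mathit{FDR}\le q$.*

(b) *With probability at least $1-\eta$, either $\hat K>K_\eta$, or else $\hat m_0\ge m_0$ and*
$$\#\{i\in I_0:p_i\le t\}\le\hat m_0t+\eta m\quad\text{for all }t\in[0,1].\tag{3.1}$$
*When (3.1) holds, the adaptive list has $V/R^+\le q'$.*

(c) *If $\rho_0>0$, the procedure coincides with $B_{q'}$ with probability at least $1-\eta^8\log n/(32\rho_0^2)$.*

*Proof.* (b) If $d_0\le\eta$, every ratio in the definition of $\hat m_0$ is at least $m_0$. Then (3.1) holds too, since $\{z:2\Phi(-|z|)\le t\}$ is the complement of an interval. So Corollary 2.4 gives the probability statement. For a nonempty adaptive list, (3.1) at $t=p_{(R)}\le\gamma_R$ gives $V\le q'R$.

(a) Let $A=\{\hat K\le K_\eta\}$ and $A'=\{\hat K>K'_\eta\}$. Write $F_{\rm ad}$, $F_\eta$ and $F_{q'}$ for the values of $V/R^+$ on the three lists. Our procedure satisfies
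$$V/R^+\le F_\eta+1_AF_{\rm ad}+1_{A'}F_{q'}.$$
If $\Pr(A)\le\eta$, the expectation is at most $\eta+\eta+q'$. If $\Pr(A)>\eta$, then $K_\eta\ge1$, which forces $\eta\ge1/n$. Theorem 2.3(b) then gives $\Pr(A')\le\eta$, and part (b) gives $E(1_AF_{\rm ad})\le q'+\eta$. The expectation is therefore at most $q'+3\eta=q$.

(c) This is Theorem 2.3(a) with $K=K'_\eta$. ∎

Part (b) is a guarantee for the particular realization, and it holds at all cutoffs at once.

### 3.2. Power

Consider a sequence of models with $m\to\infty$ and $\rho\to0$, in which the empirical distribution of the effects converges weakly to a probability distribution $H$. By the variance bound used in Corollary 2.4, the empirical distribution of the $Z_i$ converges in probability to the law with density $f=H*\phi$. Let $G$ be the corresponding distribution function of the $p$-values, and put
$$\pi_*=\inf_z\frac{f(z)}{\phi(z)},\qquad t_*=\max\{t\in[0,1]:\pi_*t\le qG(t)\}.$$
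Thus $\pi_*$ is the weight of the largest standard normal component of $f$, the analogue for $z$-scores of the identifiable null proportion of Genovese and Wasserman (2004).

**Definition 3.3.** A sequence of procedures is *fully adaptive* on such a sequence of models if, for each $t<t_*$, it rejects all $p_i\le t$ with probability tending to one.

To see what this means, take any estimator $\sum_i g(p_i)$ of $m_0$ with $g\ge0$ piecewise continuous and $\int_0^1g=1$. It is at least $m(\pi_*-o_P(1))$, so the BH procedure that uses it has cutoff at most $t_*+o_P(1)$. A fully adaptive procedure therefore makes all but $o_P(m)$ of the rejections of BH, of Storey's procedure, of IBHsum and of IBHlog.

If the effects have one sign, then $\pi_*=H(\{0\})$, because $f(z)/\phi(z)=\int e^{xz-x^2/2}dH(x)$. If also $m_0/m\to H(\{0\})$, the same comparison holds with the oracle. This covers the independent case of the simulation model of ZZD.

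**Theorem 3.4.** *Along such a sequence, let $n$ and $\eta$ satisfy $\eta\to0$, $\rho n^n\to0$, $K_\eta\ge2$ and $\langle\mu^{2n}\rangle\le(K_\eta/2)^{2n}$. Then the procedure of Definition 3.1 is fully adaptive.*

*Proof.* By Claim 2.5, $\Pr(\hat K\le K_\eta)\to1$. Taking for $J$ a fixed interval on which $f/\phi$ is close to $\pi_*$ shows that $\hat m_0/m\le\pi_*+o_P(1)$.

If $H=\delta_0$, then $t_*=0$ and there is nothing to prove. Otherwise $G$ is strictly concave, since at $t=2\Phi(-z)$ its derivative is $\int e^{-x^2/2}\cosh(xz)\,dH(x)$. Hence $\pi_*t<qG(t)$ for $0<t<t_*$. Let $j=\#\{i:p_i\le t\}$. With probability tending to one, $\hat m_0t+\eta m\le q'j$, and then $p_{(j)}\le t\le\gamma_j$. ∎

**Corollary 3.5.** *There is one sequence of threshold procedures that has $\mathit{FDR}\le q$ for all $m,\mu,\Sigma$, and is fully adaptive whenever $\rho\le m^{-b}$ for some $b>0$ and*
$$\max_i|\mu_i|\le\frac{\sqrt{\log m}}{(\log\log m)^{16}}$$
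*for all large $m$. Whenever $\rho_0$ is bounded away from zero, it coincides with $B_{q-o(1)}$ with probability tending to one.*

*Proof.* Take $n\sim\log m/(\log\log m)^2$ and $\eta=1/\log n$, and use $B_q$ for the finitely many $m$ at which Definition 3.1 does not apply. Then $n^n=m^{o(1)}$, $\eta^8\log n\to0$, and $K_\eta$ has order $\sqrt{\log m}/(\log\log m)^{15}$. Apply Theorems 3.2 and 3.4. ∎

## 4. Can correlation be hidden?

Large effects ought to make testing easier, so the upper bound in Corollary 3.5 may look like an artifact. Indeed, if independence is known, no such bound is needed, since the adaptive list can be used without the check. When $\Sigma$ is unknown, the bound is essentially the best possible.

**Theorem 4.1.** *Fix $c>0$ and $q,\alpha\in(0,1)$. Let $\mathcal C$ be the class of sequences of models with $\Sigma=I$, a weakly convergent empirical distribution of effects, and $\max_i|\mu_i|\le c\sqrt{\log m}$ for all large $m$.*

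(a) *Every sequence of threshold procedures that is fully adaptive throughout $\mathcal C$ has*
$$\liminf_{m\to\infty}\ \sup_{\mu,\Sigma}\mathit{FDR}>q.$$

(b) *No upper confidence bound for $\rho_0$ that has level $1-\alpha$ for all $(\mu,\Sigma)$ tends to zero in probability throughout $\mathcal C$.*

The proof, in Supplement B, constructs a one-factor model in which nearly all hypotheses are correlated nulls. A small group of nonnulls makes the data look exactly like independent data, for all but very rare values of the factor.

Even below the threshold, the confidence bound cannot shrink faster than logarithmically, and it cannot be extended from $\rho_0$ to $\rho$.

**Example 4.2.** Let $\phi_s$ be the $N(0,s)$ density and $h=(\log m)^{-1/2}$. Draw the $\mu_i$ independently from $h\mathbb Z$ with probabilities proportional to $\phi_{1/2}$. Let $Z_i=\mu_i+(W+N_i)/\sqrt2$, with $W,N_1,N_2,\dots$ independent standard normal variables. By Poisson summation, $\mu_i+N_i/\sqrt2$ has density
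$$\phi(x)\,\frac{\sum_jh\,\phi_{1/4}(jh-x/2)}{\sum_jh\,\phi_{1/2}(jh)}=\phi(x)\{1+O(m^{-\pi^2/2})\},$$
uniformly in $x$. So $Z$ is within $o(1)$ in total variation of data with independent noise and all effects equal to $W/\sqrt2$. Yet all correlations equal $1/2$, and $\rho_0\sim h/(2\sqrt\pi)$ in probability. Any valid bound for $\rho_0$ must therefore exceed $1/(4\sqrt{\log m})$ on these independent data, with probability at least $1-\alpha-o(1)$.

## 5. Discussion

The true nulls differ from an arbitrary group of hypotheses in that they share exactly the same mean. We have shown that this suffices to expose their correlation in a single vector of $z$-scores. Protection against every correlation matrix is then asymptotically free, provided that the effects stay somewhat below $\sqrt{\log m}$. At that size it stops being free.

Two gaps remain. Corollary 3.5 and Theorem 4.1 differ by a power of $\log\log m$, and our upper and lower rates for bounding $\rho_0$ are $(\log m)^{-1/4+o(1)}$ and $(\log m)^{-1/2}$. Our proofs use joint normality, known variances and point null hypotheses. The power statement is informative when a nonvanishing fraction of the hypotheses is rejected; shorter lists are left to the fallback. Finally, $C_0$ can be extracted from the proof, but we have not computed it, and much sharper estimates would be needed at the values of $m$ met in gene expression studies.

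## Supplement A: Proof of Theorem 2.3

Write $Z_i=\mu_i+a_i\cdot\xi$, where $\xi$ is standard normal in $\mathbb R^m$ and the $a_i$ are unit vectors with $a_i\cdot a_j=\Sigma_{ij}$. Then $Q_k$ is a polynomial in $\xi$ of degree at most $k$. Let $y$ be an independent copy of $\xi$, and let $E_y$ denote expectation over $y$ alone. Tensors carry the Euclidean (Frobenius) norm, $\mathrm i=\sqrt{-1}$, and $C$ denotes absolute constants.

The plan is to show that when $\hat K$ is small, the effects of the hypotheses correlated with the nulls have a small Fourier transform over a long range. Few of those effects can then be zero.

### A.1. Two facts on polynomials

The comparison lemma of Nazarov, Sodin and Volberg (2003), which holds for log-concave probability measures, states that a real polynomial $P$ of degree at most $k$ satisfies
$$\Pr\{|P(\xi)|>(4\lambda)^kx\}\le\Pr\{|P(\xi)|>x\}^\lambda,\qquad x>0,\ \lambda\ge1 .$$
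Take $P=Q_k$, $x=K^k$ and $\lambda=2\log n/\alpha$. If $\Pr(\hat K\le K)\ge\alpha$, then $K\ge1$ and the right side is at most $n^{-2}$. Summing over $k\le n$ proves part (b).

The second fact is a form of an inequality of Kane (2011); see also Kelley and Meka (2022). We include a proof.

**Claim A.1.** *If $P$ is a polynomial of degree at most $n$ with values in a Euclidean space, then $\Pr\{\|\nabla P(\xi)\|>\Lambda\|P(\xi)\|\}\le Cn^2/\Lambda$.*

*Proof.* First let $P$ be scalar, and put $f(\theta)=P(\xi\cos\theta+y\sin\theta)$. Unless $f\equiv0$, the function $e^{\mathrm in\theta}f(\theta)$ is a polynomial in $e^{\mathrm i\theta}$ with at most $2n$ roots $\zeta_l$. Hence $|f'/f|\le n+\sum_l|e^{\mathrm i\theta}-\zeta_l|^{-1}$. For $\Lambda\ge2n$, the inequality $|f'|>\Lambda|f|$ forces $e^{\mathrm i\theta}$ to lie within $4n/\Lambda$ of a root. This happens on a set of $\theta$ of measure at most $Cn^2/\Lambda$. The law of $(f(\theta),f'(\theta))$ does not depend on $\theta$, so
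$$\Pr\{|\nabla P(\xi)\cdot y|>\Lambda|P(\xi)|\}\le Cn^2/\Lambda .\tag{A.1}$$
For $\Lambda<2n$ this is trivial.

In general, apply (A.1) to $u\cdot P$, with $u$ an independent standard normal vector. Given $\xi$, the variable $u^T\nabla P\,y$ has second moment $\|\nabla P\|^2$ and fourth moment at most $9\|\nabla P\|^4$. By the Paley–Zygmund inequality, its modulus is at least $\|\nabla P\|/2$ with probability at least $1/16$. Also $|u\cdot P|\le6\|P\|$ except with probability $1/36$. So $\|\nabla P\|>\Lambda\|P\|$ implies $|u^T\nabla P\,y|>(\Lambda/12)|u\cdot P|$ with conditional probability at least $1/32$. ∎

### A.2. Proof of part (a)

Let $\alpha=\Pr(\hat K\le K)$. We may assume that $\alpha>0$, so $K\ge1$. Put
$$K_1=8K\log n/\alpha,\qquad\kappa=K_1/\sqrt n\ge n^{-1/2}.$$
It suffices to prove
$$\rho_0\le C\sqrt\kappa\,\log^2n.\tag{A.2}$$
Since $\rho_0\le1$, we may assume that $\kappa\le10^{-5}$.

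**Step 1: a likely event.** We have $\nabla^jQ_{k+j}=\frac{(k+j)!}{k!}\langle a^{\otimes j}\mathrm{He}_k(Z)\rangle$. Use part (b), and apply Claim A.1 with $\Lambda=n^5$ to each $\nabla^jQ_l$ with $0\le j<l\le n$. This gives an event $\mathcal E$, depending only on $\xi$ and of probability at least $1-C/n$, on which
$$\|\langle a^{\otimes j}\mathrm{He}_k(Z)\rangle\|\le n^{5j}K_1^{k+j}\le n^{6j}K_1^k,\qquad j+k\le n.\tag{A.3}$$

**Step 2: from moments to exponentials.** Let $N$ be standard normal. On $\mathcal E$,
$$\langle Z^n\rangle=\sum_k\binom nkQ_k\,EN^{n-k}\le E(K_1+|N|)^n\le(2\sqrt n)^n.$$
Put $\chi_i=1\{|Z_i|\le6\sqrt n\}$ and $S=\sqrt n/80$. Then $\langle1-\chi\rangle\le3^{-n}$ on $\mathcal E$. For complex $|s|\le S$ we claim that
$$\Big|\chi_ie^{sZ_i-s^2/2}-\sum_{k\le n/2}\mathrm{He}_k(Z_i)\frac{s^k}{k!}\Big|\le1+\Big(\frac{Z_i}{2\sqrt n}\Big)^n .\tag{A.4}$$
To see this, use $|\mathrm{He}_k(x)|=|E(x+\mathrm iN)^k|\le(|x|+\sqrt k)^k$. If $\chi_i=1$, the omitted term of order $k>n/2$ is at most $\{eS(6\sqrt n+\sqrt k)/k\}^k\le2^{-k}$. If $\chi_i=0$, then $|\mathrm{He}_k(Z_i)|\le(12\sqrt n)^k\{Z_i/(6\sqrt n)\}^n$ for $k\le n/2$, and $e^{12\sqrt nS}\le3^n$.

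On $\mathcal E$ the right side of (A.4) has average at most 2. In particular,
$$\langle\chi e^{uZ-u^2/2}\rangle\le3e^{K_1|u|},\qquad -S\le u\le S.\tag{A.5}$$

**Step 3: selecting the correlated hypotheses.** Put
$$B=\rho_0^{-1}\langle1_{I_0}\,aa^T\rangle,\qquad\sigma_i=a_i^TBa_i .$$
The matrix $B$ is positive semidefinite with $\|B\|=1$. Hence $|Ba_i|^2\le\sigma_i\le1$. Also $\langle1_{I_0}\sigma\rangle=\rho_0$. We will show that
$$\langle1_{I_0}1\{\sigma\ge4t\}\rangle\le C\sqrt\kappa\,\log n/t,\qquad0<t\le1/4.\tag{A.6}$$
Integrating (A.6) over $1/n\le4t\le1$, and using the bound 1 for smaller $t$, gives (A.2).

Fix $t$, and set
$$D=\lceil\kappa n\rceil,\qquad v_1=\sqrt D,\qquad v_0=C_1K_1\log n/t,$$
where $C_1$ is a large absolute constant. Note that $D\le2\kappa n\le n/20$ and $v_1<S$. Since $v_0/v_1\le C_1\sqrt\kappa\log n/t$, the bound (A.6) is trivial unless $v_0\le v_1$, which we now assume.

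Let $w(x)=\Pr\{\mathrm{Bin}(D,x)\ge2tD\}$ and $w_i=w(\sigma_i)\in[0,1]$. The polynomial $w$ has degree at most $D$, and the absolute values of its coefficients sum to at most $3^D$. Since $tD\ge tv_0^2$ is large, Chernoff's bounds give
$$w_i\le e^{-tD/3}\ \text{ if }\sigma_i\le t,\qquad w_i\ge1/2\ \text{ if }\sigma_i\ge4t.\tag{A.7}$$
In Steps 4–6 we prove that
$$|\langle we^{\mathrm iv\mu}\rangle|\le C/n,\qquad v_0\le v\le v_1.\tag{A.8}$$
Fix such a $v$ and put $\beta=tv^2/128$. For $C_1$ large, $4\log n\le\beta\le D$.

**Step 4: random weights.** Let $\Omega=\{y:y^TBy-\operatorname{tr}B\le tv^2/2\}$. Lemma 1 of Laurent and Massart (2000) implies that
$$\Pr(|y^TBy-\operatorname{tr}B|\ge4x)\le2e^{-x},\qquad x\ge1 .$$
Thus $\Pr(\Omega^c)\le2e^{-\beta}$.

Suppose that $\sigma_i\ge t$. Then $y+va_i\in\Omega$ requires that $y^TBy-\operatorname{tr}B$ or $2va_i^TBy$ be at most $-\sigma_iv^2/4$. The second variable is centered normal with variance at most $4v^2\sigma_i$. Therefore
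$$E_y\big[1_\Omega e^{va_i\cdot y-v^2/2}\big]=\Pr(y+va_i\in\Omega)\le3e^{-\beta}.\tag{A.9}$$

Define polynomial versions of these weights by
$$g_i=w_i\sum_{j\le8D}\mathrm{He}_j(a_i\cdot y)\frac{v^j}{j!}.$$
By orthogonality and $v^2\le D$,
$$E_y\big|g_i-w_ie^{va_i\cdot y-v^2/2}\big|\le\Big(\sum_{j>8D}\frac{v^{2j}}{j!}\Big)^{1/2}\le e^{-4D}.\tag{A.10}$$
Combining (A.7), (A.9) and (A.10), we have for every $i$
$$E_y|g_i|\le2,\qquad E_y[1_\Omega|g_i|]\le4e^{-\beta}.\tag{A.11}$$

The tensor $\langle\sigma^la^{\otimes j}\mathrm{He}_k(Z)\rangle$ is a contraction of $\langle a^{\otimes(j+2l)}\mathrm{He}_k(Z)\rangle$ with the unit tensor $B^{\otimes l}$. For $j\le8D$ and $l\le D$ we have $j+2l\le10D\le n/2$. So on $\mathcal E$, for $k\le n/2$, orthogonality and (A.3) give
$$E_y\langle g\,\mathrm{He}_k(Z)\rangle^2=\sum_{j\le8D}\frac{v^{2j}}{j!}\|\langle w\,a^{\otimes j}\mathrm{He}_k(Z)\rangle\|^2\le e^D(3^Dn^{60D}K_1^k)^2\le(n^{61D}K_1^k)^2 .\tag{A.12}$$

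**Step 5: from the real to the imaginary axis.** Fix $\xi\in\mathcal E$ and let
$$T(s)=\langle\chi g\,e^{sZ-s^2/2}\rangle,\qquad F(s)=E_y[1_\Omega|T(s)|].$$
Since $F$ is the norm of an entire function with values in $L^1$, $\log F$ is subharmonic. By (A.4), (A.11), (A.12) and $K_1S\le D$,
$$F(s)\le n^{61D}e^{K_1S}+4\le n^{62D},\qquad|s|\le S.$$
On the real axis the exponentials are positive, so (A.5) and (A.11) give the much better bound
$$F(u)\le12e^{-\beta+K_1|u|},\qquad-S\le u\le S.$$

Apply the maximum principle to $\log F+\beta$ in the upper half-disc of radius $S$. Seen from $\mathrm iv$, the arc has harmonic measure $(4/\pi)\arctan(v/S)\le2v/S$. On the diameter, harmonic measure is dominated by the half-plane kernel $v/\{\pi(u^2+v^2)\}$. Using $D/S\le160K_1$ and $v\ge1$, we get
$$\log F(\mathrm iv)+\beta\le\log12+\frac{K_1v}{\pi}\log\Big(1+\frac{S^2}{v^2}\Big)+\frac{2v}{S}\,63D\log n\le CK_1v\log n .$$
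This $C$ does not depend on $C_1$, while $v\ge v_0$ gives $\beta\ge C_1K_1v\log n/128$. For $C_1$ large it follows that
$$F(\mathrm iv)\le e^{-\beta/2}.\tag{A.13}$$

**Step 6: removing the noise.** For $\zeta\in\mathbb C^m$ let $\Psi(\zeta)=\langle we^{\mathrm iv\mu}e^{a\cdot\zeta}\rangle$, and put
$$\Psi_*=\Psi\big(v(y+\mathrm i\xi)\big)=\big\langle w\,e^{va\cdot y-v^2/2}\,e^{\mathrm ivZ+v^2/2}\big\rangle .$$
The law of $y+\mathrm i\xi$ is invariant under multiplication by $e^{\mathrm i\theta}$. Applying Jensen's formula to the entire function $z\mapsto\Psi(z\zeta)$ and averaging over $\zeta=v(y+\mathrm i\xi)$ gives
$$\log|\langle we^{\mathrm iv\mu}\rangle|=\log|\Psi(0)|\le E\log|\Psi_*|.\tag{A.14}$$

On $\mathcal E$, (A.10) and Step 2 give
$$E_y|\Psi_*-T(\mathrm iv)|\le e^{v^2/2}(e^{-4D}+3^{-n})\le2e^{-\beta}.$$
With (A.13) this yields $E_y[1_\Omega|\Psi_*|]\le3e^{-\beta/2}$. By Markov's inequality,
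$$\delta:=\Pr(|\Psi_*|>e^{-\beta/4})\le\Pr(\mathcal E^c)+\Pr(\Omega^c)+3e^{-\beta/4}\le C/n.$$
On the exceptional event we use $\log|\Psi_*|\le v^2/2+\langle e^{va\cdot y-v^2/2}\rangle$, whose last term is positive with mean one. Since $\beta\le v^2\le n$,
$$E\log|\Psi_*|\le-(1-\delta)\beta/4+\delta v^2/2+1\le-\log n+C.$$
Together with (A.14), this proves (A.8).

**Step 7: counting the nulls.** We isolate the zero effects by averaging over frequencies, as in the estimator of Jin (2008). By conjugation, (A.8) holds also for $-v$. The Fejér kernel is nonnegative and equals one at zero, so
$$\langle w1_{I_0}\rangle\le\Big\langle w\,\frac{\sin^2(v_1\mu/2)}{(v_1\mu/2)^2}\Big\rangle=\frac1{v_1}\int_{-v_1}^{v_1}\Big(1-\frac{|v|}{v_1}\Big)\langle we^{\mathrm iv\mu}\rangle\,dv\le\frac{2v_0}{v_1}+\frac Cn .$$
By (A.7) this implies (A.6), and the theorem follows. ∎

## Supplement B: Proof of Theorem 4.1

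Let $\tau=c/3$. The construction has a small parameter $r\in(0,1/4]$, and we put
$$L=\log(1/r),\qquad T=L^2,\qquad\varepsilon=r^{3/2}.$$
Here constants may depend on $\tau$ and $q$. The symbols $o(r)$ and $o(r^2)$ refer to $r\to0$, uniformly in $|w|\le L$. We fix a sufficiently small $r$ before letting $m\to\infty$.

Extend the $N(0,s)$ density $\phi_s$ to complex arguments. For real $x,y$ and $s,s'>0$,
$$|\phi_s(x-\mathrm iy)|=\phi_s(x)e^{y^2/(2s)},\qquad \phi_s(\cdot-\mathrm iy)*\phi_{s'}=\phi_{s+s'}(\cdot-\mathrm iy),$$
and $\int\phi_{s+s'}(x-\mathrm iy)\phi_{s'}(y)\,dy=\phi_s(x)$. With $\Delta=\phi_{\tau^2+r^2}-\phi_{\tau^2}$, the last identity gives
$$\phi_{1-r^2}(z)-\phi(z)=\int\phi_{1+\tau^2}(z-\mathrm iy)\Delta(y)\,dy.\tag{B.1}$$

**Step 1: the model.** We imitate a small factor loading by a signed combination of large ones, a device known as superoscillation [Berry (1994)]. For each $d$ there is a real polynomial $k_d$ such that
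$$\int_{1/2}^1k_d(a)P(a)\,da=P(r)\quad\text{whenever }\deg P\le d,$$
and $|k_d|\le A^{d+1}$ on $[1/2,1]$, with $A\ge2$ an absolute constant. Indeed, take $k_d(a)=\sum_{j\le d}P_j(r)P_j(a)$, where the $P_j$ are the orthonormal Legendre polynomials of $[1/2,1]$. These grow at most geometrically in $j$ on $[0,1]$.

Choose $\gamma>0$ with
$$\gamma\log A<\frac1{2(\tau^2+1/16)}-\frac1{2(\tau^2+1/4)},$$
and let $d(y)=\lceil\gamma y^2\rceil$. For $a\in[1/2,1]$ define
$$\lambda(x,a)=\int_{|y|>T}k_{d(y)}(a)\,\phi_{\tau^2+a^2}(x-\mathrm iy)\,\Delta(y)\,dy .$$
This is real by symmetry in $y$. By the choice of $\gamma$, $|\lambda(x,a)|\le o(r^2)\,\phi_{\tau^2+a^2}(x)$.

Draw pairs $(\mu_i,a_i)$ independently from the sum of three measures:

1. a mass $\pi_0$ at $(0,r)$;
2. the density $\varepsilon\phi_{2\tau^2}(x)$ on the line $a=0$;
3. the density $2\varepsilon\phi_{\tau^2+a^2}(x)-\pi_0\lambda(x,a)$ on $\mathbb R\times[1/2,1]$.

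Here $\pi_0=1-2\varepsilon+o(r^2)$ is chosen to make the total mass one. The third density is positive for small $r$. Let
$$Z_i=\mu_i+a_iW+\sqrt{1-a_i^2}\,N_i,$$
with $W,N_1,N_2,\dots$ independent standard normal variables, independent of the pairs. Given the pairs, this is an instance of (1.1), and $\rho_0\to\pi_0r^2$ almost surely.

**Step 2: the data look independent.** Given only $W=w$, the $Z_i$ are i.i.d. with some density $f_w$. We claim that for $|w|\le L$ we have $f_w=H_w*\phi$ for a probability measure $H_w$. Put $\psi(a)=\phi_{\tau^2}(x-aw-\mathrm iy)$ and
$$e_w(x)=\int\Big[\psi(r)-1\{|y|>T\}\int_{1/2}^1k_{d(y)}(a)\psi(a)\,da\Big]\Delta(y)\,dy .$$

For $|y|\le T$ we have $|\Delta(y)|e^{y^2/(2\tau^2)}\le Cr^2T^2$. Also $\phi_{\tau^2}(x-rw)\le C\phi_{2\tau^2}(x)$. So this range contributes at most $Cr^2T^3\phi_{2\tau^2}(x)$ in absolute value.

For $|y|>T$, let $M=Ae^{1/(\gamma\tau^2)}$. On the complex disc $|a|\le M$,
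$$|\psi(a)|\le C\phi_{2\tau^2}(x)\exp\frac{(|y|+ML)^2+M^2L^2}{2\tau^2}\le C\phi_{2\tau^2}(x)e^{y^2/\tau^2},$$
when $r$ is small. By Cauchy's estimates, the Taylor polynomial of $\psi$ of degree $d=d(y)$ approximates $\psi$ on $[0,1]$ to within $M^{-d}$ times this bound. The bracket vanishes on that polynomial. Its modulus is therefore at most
$$C(1+A^{d+1})M^{-d}e^{y^2/\tau^2}\phi_{2\tau^2}(x)\le C\phi_{2\tau^2}(x).$$
Since $\int_{|y|>T}|\Delta|=o(r^2)$, we conclude that $|e_w|\le\varepsilon\phi_{2\tau^2}$ for small $r$. Thus
$$H_w(dx)=\pi_0\delta_{rw}(dx)+\Big[\varepsilon\phi_{2\tau^2}(x)+2\varepsilon\int_{1/2}^1\phi_{\tau^2}(x-aw)\,da+\pi_0e_w(x)\Big]dx$$
is a positive measure.

The same bounds justify convolving under the integral sign. By (B.1),
$$(e_w*\phi)(z)=\phi_{1-r^2}(z-rw)-\phi(z-rw)-\int_{1/2}^1\!\int\lambda(x,a)\,\phi_{1-a^2}(z-x-aw)\,dx\,da .$$
Hence $H_w*\phi=f_w$, and in particular $H_w$ has mass one.

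Apart from its atom, $H_w$ has density at most a constant (depending on $w$) times $\phi_{2\tau^2}$. So an i.i.d. sequence of effects from $H_w$ almost surely has maximum modulus at most $(2\tau+o(1))\sqrt{\log m}$, and its empirical distribution converges to $H_w$. With $\Sigma=I$ it defines a member of $\mathcal C$. Therefore, given $W=w\in[-L,L]$, the law of $Z$ is exactly a mixture of laws from $\mathcal C$ with limit $H_w$.

**Step 3: proof of (b).** Suppose that a bound tends to zero in probability throughout $\mathcal C$. By Step 2 and dominated convergence, in our model it falls below $\rho_0$ with limiting probability at least $\Pr(|W|\le L)$. This exceeds $\alpha$ for small $r$. So its coverage fails for some values of the pairs.

**Step 4: proof of (a).** Fix $|w|\le L$, and let $G$, $\pi_*$ and $t_*$ correspond to $H_w$. Always $\pi_*\le1$. If $|w|\ge1$, evaluating $f_w/\phi$ at $z=-\operatorname{sign}w$ gives
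$$\pi_*\le e^{-r}+C\varepsilon\le1-r/2.\tag{B.2}$$

Write $t=2\Phi(-z_t)$. The second component of the model gives $G(t)\ge2\varepsilon\Phi(-z_t/\sqrt{1+2\tau^2})$. This exceeds $t/q$ when $z_t^2=CL$ with $C$ large. Hence $t_*>0$, and $z_t^2\le CL$ for all $t\ge t_*$.

Let $G_0$ be the distribution function of a null $p$-value given $W=w$. A shift of the mean only increases a two-sided normal tail, and the normal hazard rate at $z\ge0$ is at most $1+z$. So for $t\ge t_*$,
$$G_0(t)\ge2\Phi\big(-z_t/\sqrt{1-r^2}\big)\ge t\{1-Cr^2(1+z_t^2)\}\ge t\{1-o(r)\}.$$

By the Glivenko–Cantelli theorem, given $W=w$, the value of $V/R^+$ at cutoff $t$ converges to the continuous function $\pi_0G_0(t)/G(t)$, uniformly for $t$ bounded away from zero. If $t_*<1$, then $G(t)\le\pi_*t/q$ on $[t_*,1]$, so this function is at least $q\{1-o(r)\}/\pi_*$ there. If $t_*=1$, its value there is $\pi_0>q(1+r)$. By (B.2), in both cases it is at least
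$$q\big(1+\tfrac r2\,1\{|w|\ge1\}-o(r)\big)\quad\text{on }[t_*,1].$$

By Step 2, a threshold procedure that is fully adaptive throughout $\mathcal C$ has cutoff at least $t_*-o_P(1)$ given $W=w$. Since $\Pr(|W|>L)=o(r)$, Fatou's lemma gives
$$\liminf_{m\to\infty}E(V/R^+)\ge q\big(1+\tfrac r2\Pr(|W|\ge1)-o(r)\big)>q$$
for small $r$. The expectation on the left is an average of the FDR over instances of (1.1), so the supremum over $(\mu,\Sigma)$ is at least as large. ∎
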